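# The Fixed-Parameter Approximation Threshold of Maximum Induced Cardinality on Bounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Induced Cardinality (MIC) asks for $k$ items that maximize the expected size of a sample from a determinantal point process restricted to them. We study algorithms whose running time is polynomial in the input size, up to a factor depending on $k$. For kernels with bounded diagonal we achieve every ratio below an explicit constant $\alpha=0.8837\ldots$. Under the Exponential Time Hypothesis (ETH), no ratio above $\alpha$ is achievable, even if all diagonal entries are at most 4. The constant comes from a new sharp trace inequality. For arbitrary kernels we achieve ratio $4/5$, again in fixed-parameter time.

## 1 Introduction

Let $\phi(x)=x/(1+x)$, and for a positive semi-definite (PSD) matrix $A$ let $\Phi(A)=\operatorname{Tr}(I-(I+A)^{-1})$. Given a rational PSD kernel $L\in\mathbb R^{n\times n}$, MIC asks for a set attaining
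$$\mathrm{OPT}=\max_{|S|=k}f(S),\qquad f(S)=\Phi(L_S).$$

Gillenwater et al. [2018] introduced this problem and showed that solving it exactly is NP-hard. They approximate $f$ by a submodular function, which gives the greedy factor $1-1/e$ times a term depending on the eigenvalues of $L$. The greedy guarantees for Bayesian A-optimal design [Bian et al., 2017] also depend on the data. Dereziński et al. [2020] give near-optimal designs when $k$ is large compared with the effective dimension.

A recommendation list is far shorter than the catalogue, so we allow *fixed-parameter time* $F(k)|L|^{O(1)}$. Here $F$ is computable and $|L|$ is the input length. The closest work in this setting concerns determinant maximization. For that problem, Ohsaka [2022] gives a conditional inapproximability bound, and an additive approximation scheme for kernels of small rank and bounded diagonal.

Write $\Lambda=\max_iL_{ii}$, and define
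$$t=\max_{0\le z\le1}\frac{z^2(1-z)}{1+z^2+z\sqrt{2+2z}},\qquad \beta=1-t,\qquad \alpha=\beta^2=0.8837\ldots \tag{1}$$
We prove the following.

- MIC has a deterministic $(\alpha-\varepsilon)$-approximation in time $(2+\Lambda)^{\mathrm{poly}(k/\varepsilon)}|L|^{O(1)}$ (Theorem 2). For fixed $\varepsilon$, this is fixed-parameter time when $\Lambda$ is bounded. The rank and the largest eigenvalue of $L$ may be arbitrarily large.
- Under ETH, no fixed-parameter algorithm has ratio $\alpha+\varepsilon$, even when $\Lambda\le4$ (Theorem 4).
- On arbitrary kernels, MIC has a deterministic $4/5$-approximation in time $2^{\mathrm{poly}(k)}|L|^{O(1)}$ (Theorem 5).

Neither algorithm is polynomial in $k$, and we do not claim that $4/5$ is optimal.

We use two elementary facts throughout. If $A,B$ are PSD of order $N$ and $A\succeq B-\eta I$ with $\eta\ge0$, then $\Phi(A)\ge\Phi(B)-N\eta$ by Weyl's inequality. Also, for $W\succ0$ and symmetric $Z$, completing the square gives
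$$\operatorname{Tr}W^{-1}\ge2\operatorname{Tr}Z-\operatorname{Tr}(ZWZ). \tag{2}$$

## 2 Decorrelation of Induced Cardinality

Our algorithm will reproduce one PSD summand of the optimal submatrix, but only the diagonal of the other. To measure the resulting loss we need two lemmas, one about scalars and one about matrices.

The reciprocal of the function in (1) is a sum of log-convex functions, so it is convex. At $z=0.54,\,0.55,\,0.56$ the function equals $0.059901,\,0.059944,\,0.059921$ to six places. Hence its maximizer lies in $(0.54,0.56)$, and $0.0599<t<0.06$.

**Lemma 2.1.** *(a) For $0<p\le\beta$ and $s=\sqrt{p(1+\beta-p)}$,*
$$\max(\beta-s,0)^2\le \frac{t(\beta-p)^2}{t+p}.$$
*(b) There are $m,\gamma>0$ and $q\in(0,1)$ such that, with $c=q\gamma$, we have $(1-q)m+c<4$ and*
$$(1-q)\phi(m+c)+q\phi(c)=\alpha\big[(1-q)\phi(m)+q\phi(\gamma)\big].$$

*Proof.* Put $e=t+p\le1$ and $z=\sqrt{t/e}$. Then $s^2=e(2-e)(1-z^2)$, and (a) says that
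$$s\ge\beta-(\beta-p)z=(1-z)(1+ez).$$
After squaring and dividing by $1-z$, this becomes
$$(1+z+z^2-z^3)e^2-2(1+z^2)e+(1-z)\le0 .$$
This quadratic in $e$ is negative at 1. Its smaller root is $(1-z)/(1+z^2+z\sqrt{2+2z})$, which by (1) is at most $t/z^2=e$. This proves (a).

For (b), let $z$ be the maximizer in (1) and let $p=t(1-z^2)/z^2$, so that (a) is an equality with $s<\beta$. Set
$$m=\beta/p-1\approx5.9,\quad c=t/p\approx0.44,\quad \gamma=\beta/s-1\approx0.89,\quad q=c/\gamma\approx0.49 .$$
Then $(1-q)m+c<4$, and substitution gives
$$\phi(m+c)-\alpha\phi(m)=s^2c,$$
$$\phi(c)-s^2c=\frac{t(\beta-p)^2}{t+p}=(\beta-s)^2=\alpha\phi(\gamma)-s^2\gamma .$$
Adding these with weights $1-q$ and $q$ proves (b). ∎

**Lemma 2.2.** *Let $U\succeq I$, $C\succeq0$ and $0\prec P\preceq\beta I$, and put $\Theta=(1+\beta)P-P^2$. Then*
$$\operatorname{Tr}(U+tP^{-1})^{-1}\le\alpha\operatorname{Tr}(U+C)^{-1}+\operatorname{Tr}(\Theta C)+t\operatorname{Tr}P. \tag{3}$$

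*Proof.* Since $\Theta\succ0$, the right side attains its minimum over $C\succeq0$, and we may assume that $C$ is a minimizer. Let $Y=(U+C)^{-1}$. Differentiating along $(I+xA)C(I+xA)^\top$ for arbitrary $A$ gives $\Theta C=\alpha Y^2C$. Since $C\preceq Y^{-1}-I$,
$$\Theta C\Theta=\alpha^2Y^2CY^2\preceq\alpha^2(Y^3-Y^4)\preceq\kappa I,\qquad \kappa=\tfrac{27}{256}\beta^4 .$$
The matrix $P\Theta^{-1}$ is a symmetric contraction, so also
$$PCP\preceq\kappa I. \tag{4}$$

Diagonalize simultaneously by congruence: $P=VV^\top$ and $\beta U^{-1}=V\Omega V^\top$, with $\Omega=\operatorname{diag}(\omega_l)\succ0$. Let $\Gamma=V^\top V$. From $U\succeq I$ we obtain $\Gamma\Omega\Gamma\preceq\beta\Gamma$, and hence $\Gamma\preceq\beta\Omega^{-1}$.

We claim that for every $\omega>0$ there are $r$ and $b\ge0$ with
$$\frac1{\omega/\beta+b}+\frac{\beta r^2}\omega\le1+\beta,\qquad
g:=\frac{\beta t(\omega-1)^2}{\beta+t\omega}-\frac{\beta(\omega-r)^2}\omega\ge\kappa b. \tag{5}$$

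- *If $\omega\ge1$:* Let $p=\beta/\omega$ and take $s$ as in Lemma 2.1. Set $b=0$ and $r=\min(s,\beta)/p$. The first expression in (5) is at most $p+s^2/p=1+\beta$. The second inequality is Lemma 2.1(a) divided by $p$.

- *If $\omega=1-\delta<1$:* Set $r=\omega$ and $b=\frac23\delta^2$. Then $g\ge\beta t\delta^2\ge\kappa b$, because $t>\frac9{128}\beta^3$. The first inequality is equivalent to
$$(1-\delta)t/\beta+\delta^2(2\beta\delta-1)/3\ge0.$$
The second summand is at least $-1/(81\beta^2)>-0.014$. It is negative only when $\delta<1/(2\beta)$, and then the first summand exceeds $0.029$.

Make these choices for each $\omega_l$, and now let $r,b$ denote the resulting diagonal matrices. Put $R=VrV^\top$, and apply (2) with $W=U+C$ and $Z=R/\beta$. We have
$$RUR=\beta Vr^2\Omega^{-1}V^\top,\qquad (U+tP^{-1})^{-1}=V\Omega(\beta I+t\Omega)^{-1}V^\top .$$
Using $(\beta\omega+t)(\beta+t\omega)-\omega=\beta t(\omega-1)^2$, we find that the right side of (3) minus the left side is at least
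$$\sum_l g_l\Gamma_{ll}+\operatorname{Tr}\big(C(\Theta-R^2)\big). \tag{6}$$

Let $\Delta=\Omega/\beta+b$. Then $2\Gamma\preceq\Gamma\Delta\Gamma+\Delta^{-1}\preceq\Gamma+\Gamma b\Gamma+\Delta^{-1}$, and $r\Gamma r\preceq\beta r^2\Omega^{-1}$. The first part of (5) therefore gives
$$\Theta-R^2=V\big[(1+\beta)I-\Gamma-r\Gamma r\big]V^\top\succeq-V\Gamma b\Gamma V^\top=-PVbV^\top P .$$
By (4), the quantity (6) is at least $\sum_l(g_l-\kappa b_l)\Gamma_{ll}\ge0$. ∎

The decorrelation inequality follows by choosing $P$ diagonal. We write $\operatorname{diag}C$ for the diagonal part of $C$.

**Theorem 1.** *For all PSD matrices $M,C$ of the same order,*
$$\Phi(M+\operatorname{diag}C)\ge\alpha\,\Phi(M+C),$$
*and $\alpha$ is the largest constant with this property.*

*Proof.* Let $N$ be the order, $U=I+M$ and $D=\operatorname{diag}C$. Take $P_{ii}=\min(\beta,t/C_{ii})$, with $t/0=\infty$. Then $D'=tP^{-1}$ arises from $D$ by raising each entry below $t/\beta$ to $t/\beta$, and $\Theta_{ii}=\beta$ at those entries.

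Raise the entries one at a time. Suppose entry $i$ rises by $\delta$, and let $H$ be the inverse of $U$ plus the current diagonal matrix. We have $(H^2)_{ii}\le H_{ii}\le1/(1+C_{ii})$. So $\operatorname{Tr}H$ falls by
$$\frac{\delta(H^2)_{ii}}{1+\delta H_{ii}}\le\frac\delta{1+C_{ii}+\delta}=\beta\delta .$$
By Lemma 2.2 and $\operatorname{Tr}(\Theta C)=\operatorname{Tr}(\Theta D)$,
$$\begin{aligned}\operatorname{Tr}(U+D)^{-1}&\le\operatorname{Tr}(U+D')^{-1}+\operatorname{Tr}(\Theta(D'-D))\\
&\le\alpha\operatorname{Tr}(U+C)^{-1}+\operatorname{Tr}(\Theta D')+t\operatorname{Tr}P\\
&=\alpha\operatorname{Tr}(U+C)^{-1}+(1-\alpha)N .\end{aligned}$$
Subtracting from $N$ proves the inequality.

For sharpness, take $M=m(I-Q)$ and $C=\gamma Q$, where $Q$ is an orthogonal projection with constant diagonal $q$. Columns of Hadamard matrices provide such a $Q$ for every dyadic $q$. By Lemma 2.1(b), the ratio can be made arbitrarily close to $\alpha$. ∎

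## 3 Fixed-Parameter Approximation of Induced Cardinality

We regard $L$ as the Gram matrix of vectors $v_1,\dots,v_n$. All computations below need only their inner products. The algorithm has two ingredients. The first is a local search on volume, as in rank-revealing factorizations [Gu and Eisenstat, 1996].

**Lemma 3.1.** *Given a rational $R>0$, one can find in polynomial time a set $J$ with $|J|\le k$, $L_J$ invertible and $\operatorname{Tr}L_J^{-1}\le2k/R$. Moreover, if $|J|<k$, then every $v_i$ equals $\sum_{j\in J}a_jv_j+w$ for some $a,w$ with $\|a\|^2\le2k$ and $\|w\|^2\le2R$.*

*Proof.* Start from $J=\emptyset$. Add, delete or exchange an item, keeping $|J|\le k$, whenever this more than doubles $\det(L_J)/R^{|J|}$. There are at most $k\log_2(1+\Lambda/R)$ steps.

At the end, deletions show that $(L_J^{-1})_{jj}\le2/R$. Write $v_i=\sum_ja_jv_j+w$ with $w$ orthogonal to the vectors of $J$. If $|J|<k$, additions show that $\|w\|^2\le2R$. Exchanging $j$ for $i$ multiplies the determinant by at least $a_j^2$, so $a_j^2\le2$. ∎

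The second ingredient imitates an unknown set up to decorrelation. Its proof is an energy increment argument, in the spirit of correlation rounding [Barak et al., 2011].

**Lemma 3.2.** *Let $|J|\le N\le n$ and $\eta,R>0$. Suppose every $v_i$ is within squared distance $R$ of $\operatorname{span}\{v_j:j\in J\}$. In time $(2+\Lambda/\eta)^{\mathrm{poly}(N,R/\eta)}$ times a polynomial in the input length, one can list $N$-tuples of distinct items with the following property. For every set $E$ of size $N$, there are a listed tuple $E'$ and PSD matrices $M,C$ such that*
$$L_E=M+C,\qquad C_{jj}=0\ \text{ for } j\in E\cap J,\qquad L_{E'}\succeq M+\operatorname{diag}C-\eta I .$$

*Proof.* Assume $L\ne0$. Put $\tau=\eta/(3N)$, $K=\lfloor NR^2/\tau^2\rfloor+1$ and $d=|J|+NK$. We explore a tree whose paths are sequences of $NK$ picks, divided into $K$ rounds of $N$.

At a node, consider the span of the vectors of $J$ and of all earlier picks. Group the items into cells by rounding their squared norms to multiples of $\tau$, and their Gram–Schmidt coordinates in this span to multiples of $\tau/\sqrt{d\Lambda}$. Within a cell, squared norms differ by at most $\tau$, and projections onto the span differ by at most $\tau/\sqrt\Lambda$ in norm.

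Branch on the first $2N$ items of each cell, and list every round whose picks are distinct. A node has $(2+d\Lambda/\tau)^{O(d)}$ cells, which gives the running time.

Given $E$, follow this path. In each round, go through $j\in E$ in order and pick an item $j'$ from the current cell of $j$. Take $j'=j$ if it is among the first $2N$. Otherwise take one of the first $2N$ that is outside $E$ and not yet picked in this round. The picks of each round are then distinct.

Let $\Pi$ and $\Pi^+$ project onto the spans at the start and end of a round. The quantities $\sum_{j\in E}\|(\Pi^+-\Pi)v_j\|^2$ total at most $NR$ over all rounds, so one of them is at most $\tau^2/R$. Let $E'$ be that round. Let $M$ and $C$ be the Gram matrices of $(\Pi v_j)_{j\in E}$ and $((I-\Pi)v_j)_{j\in E}$.

If $i$ precedes $j$, then $v_{i'}$ lies in the span used to pick $j'$. So $\langle v_{i'},v_{j'}\rangle$ is within $\tau$ of
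$$\langle v_{i'},v_j\rangle=\langle\Pi v_{i'},\Pi v_j\rangle+\langle(I-\Pi)v_{i'},(\Pi^+-\Pi)v_j\rangle .$$
The first term is within $\tau$ of $M_{ij}$, and the second has absolute value at most $\tau$. Also, $\|v_{j'}\|^2$ is within $\tau$ of $M_{jj}+C_{jj}$. Thus $L_{E'}-M-\operatorname{diag}C$ has operator norm at most $3N\tau=\eta$. ∎

Combining the two lemmas with Theorem 1 gives the algorithm.

**Theorem 2.** *For rational $\varepsilon\in(0,1)$, a deterministic algorithm finds a set $S$ of size $k$ with $f(S)\ge(\alpha-\varepsilon)\mathrm{OPT}$ in time $(2+\Lambda)^{\mathrm{poly}(k/\varepsilon)}|L|^{O(1)}$.*

*Proof.* Assume $L\neq0$, and apply Lemma 3.1 with $R=2/\varepsilon$. If $|J|=k$, return $J$, since $f(J)\ge k-\operatorname{Tr}L_J^{-1}\ge(1-\varepsilon)k$.

Otherwise apply Lemma 3.2 with $N=k$, $\eta=\varepsilon\phi(\Lambda)/k$ and squared-distance bound $\min(\Lambda,4/\varepsilon)$. This bound is $O(k/\varepsilon^2)$ times $\eta$, and $\Lambda/\eta=k(1+\Lambda)/\varepsilon$, so the running time is as stated. Return the best listed set. For an optimal $E$, Theorem 1 gives
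$$f(E')\ge\Phi(M+\operatorname{diag}C)-k\eta\ge\alpha\,\mathrm{OPT}-\varepsilon\phi(\Lambda).$$
Finally, $\mathrm{OPT}\ge\phi(\Lambda)$ because $f$ is monotone. ∎

## 4 Fixed-Parameter Hardness of Induced Cardinality

The lower bound starts from the following theorem on binary constraint satisfaction problems (2-CSPs), whose alphabet is part of the input.

**Theorem 3** (Guruswami et al. [2024]). *Assume ETH. There is $\varepsilon_0>0$ such that no algorithm running in time $F(K)\cdot\mathrm{poly}(\text{input length})$ can distinguish satisfiable 2-CSPs with at most $K$ variables and constraints from those in which every assignment violates an $\varepsilon_0$ fraction of the constraints.*

We first put these instances in a convenient form. A *label cover* instance is a bipartite graph with a label set at each vertex. Each edge $AB$ carries a map $\pi_{AB}$ from labels of the left vertex $A$ to labels of the right vertex $B$. The value is the largest fraction of edges on which a labeling respects these maps. Write $\mu(A,A')$ for the number of common neighbors of two left vertices.

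**Lemma 4.1.** *For each fixed $\delta>0$, the instances of Theorem 3 reduce in polynomial time to label cover instances on $\mathrm{poly}(K)$ vertices, of value 1 or at most $\delta$ respectively, such that:*

1. *The graph is simple and biregular. Its left degree $a$ and right degree $h\ge1/\delta$ are constant powers of two.*
2. *Two different labels of a left vertex have equal images on at most $\sqrt{\delta a}$ of its edges.*
3. *For independent uniform neighbors $A,A'$ of a uniform right vertex, $\mathbb E\,\mu(A,A')^4\le2$.*

*Proof.* Expander replacement makes the constraint graph regular of constant degree. It keeps the alphabet and satisfiability, and loses a constant factor in the gap [Dinur, 2007, Section 4]. Pass to the bipartite double cover. Add enough equality constraints between the two copies of each variable, at least one, to make the degree a power of two. The gap remains constant.

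Put the constraints on the left, labeled by their satisfying pairs, and the variables on the right. Parallel repetition reduces the value of such a projection game from $1-\xi$ to $\exp(-\Omega(\xi^2N))$ in $N$ rounds, independently of the alphabet [Rao, 2011]. A constant number of rounds therefore gives value at most $\delta$. Let $a_0\ge2$ be the left degree at this point.

For property 2 we use the smoothing idea of Khot [2002]. Choose a power of two $T\ge a_0/\delta$. The new left vertices are $T$-tuples of old ones, labeled by tuples of labels. An edge replaces one coordinate by an old neighbor, and applies the old map to that coordinate only. The edges split into copies of the old instance, so the value does not increase. Now $a=Ta_0$. Labels that differ in some coordinate can have equal images only on the $a_0\le\sqrt{\delta a}$ edges replacing that coordinate.

For property 3, choose a power of two $b\ge\max(a^5,1/\delta)$ and make $b$ copies of each right vertex. Replace each left vertex by $b^a$ copies, one for each way of choosing one copy of every neighbor. A random choice of one copy of every right vertex selects a copy of the previous instance, and contains each edge with the same probability. So the value does not increase. Two independent neighbors of a right vertex have another common neighbor with probability at most $a/b$, which gives $\mathbb E\mu^4\le1+a^5/b\le2$.

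Every step preserves satisfiability, and the last step preserves property 2. ∎

We also need a projection with small off-diagonal entries.

**Lemma 4.2.** *For $q_0\in(0,1)$ and $h$ a power of two, there is a rational orthogonal projection $Q$ of order $h$ with constant diagonal $q$, where $|q-q_0|\le h^{-1/2}$ and $\sum_{x\ne y}Q_{xy}^4\le1$.*

*Proof.* Keep each column of a Hadamard matrix independently with probability $q_0$, and project onto the span of those kept. The diagonal equals the fraction kept, so the first condition fails with probability at most $1/4$ by Chebyshev's inequality. For $x\ne y$, $hQ_{xy}$ is a signed sum of $h$ independent centered Bernoulli variables, with fourth moment at most $3h^2/16$. By Markov's inequality, the second condition fails with probability at most $3/16$. ∎

These lemmas allow us to plant the extremal example of Theorem 1 inside a kernel.

**Theorem 4.** *Assume ETH. For every $\varepsilon>0$, no algorithm running in time $F(k)|L|^{O(1)}$ approximates MIC within $\alpha+\varepsilon$, even when $\Lambda\le4$.*

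*Proof.* Take rational $m,\gamma,q_0$ close to the values in Lemma 2.1(b), a large integer $\ell$, and then a small $\delta$. Apply Lemmas 4.1 and 4.2, finding the constant-size matrix $Q$ by exhaustive search. Put $c=q\gamma$.

Let $k$ be the number of label cover edges, and index $\mathbb R^k$ by them. Let $Q_B$ act as $Q$ on the edges at the right vertex $B$, and as zero elsewhere. Then $\bar Q=\sum_BQ_B$ is a projection of rank $qk$.

For each left vertex $A$, take a Hadamard basis of the coordinates of its edges, with entries $\pm1/\sqrt a$. Together these vectors form an orthonormal basis $u_1,\dots,u_k$. We call their indices *slots*. Since the graph is simple, $u_i^\top\bar Qu_i=q$.

An item is a pair $(i,\sigma)$, where $i$ is a slot of some $A$ and $\sigma$ is a label of $A$. For items at $A$ and $A'$, define
$$L_{(i,\sigma),(j,\sigma')}=m\,u_i^\top(I-\bar Q)u_j+\gamma\sum_{B\sim A,A'}\mathbf 1[\pi_{AB}(\sigma)=\pi_{A'B}(\sigma')]\;u_i^\top Q_Bu_j. \tag{7}$$
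Both terms are Gram matrices. The second uses the vectors $\sqrt\gamma\bigoplus_BQ_Bu_i\otimes e_{\pi_{AB}(\sigma)}$. So $L$ is rational and PSD, with diagonal $(1-q)m+c<4$.

- **If the value is 1:** Give each slot the label of its vertex in a satisfying labeling. Then $L_S$ is orthogonally similar to $m(I-\bar Q)+\gamma\bar Q$, so
$$\mathrm{OPT}\ge k\big[(1-q)\phi(m)+q\phi(\gamma)\big]. \tag{8}$$

- **If the value is at most $\delta$:** We will show that, with $\zeta^2=c^2\ell\delta+\gamma^2\ell^2(2\delta)^{1/4}$,
$$\mathrm{OPT}\le k\big[(1-q)\phi(m+c)+q\phi(c)+1/\ell+\zeta\big]. \tag{9}$$

By Lemma 2.1(b), suitable parameters make the ratio of these bounds smaller than $\alpha+\varepsilon$. Since $k=\mathrm{poly}(K)$, it remains only to prove (9).

Fix $S$ of size $k$, and write $L_S=M+C$ according to (7). Call a slot *heavy* if $S$ contains more than $\ell$ of its items. Call the items of $S$ in other slots *light*. Let $C^\circ$ retain only the entries of $C$ between light items in different slots. We first show that $\|C^\circ\|_F^2\le\zeta^2k$.

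Consider two different slots of the same left vertex. If the labels are equal, the entry is $c\,u_i^\top u_j=0$. Otherwise it is at most $c\sqrt{\delta a}/a$ in absolute value, by property 2. A left vertex has at most $\ell a$ light items, so these entries contribute at most $c^2\ell\delta k$.

For different left vertices $A,A'$, Cauchy–Schwarz bounds the squared entry by
$$\frac{\gamma^2\mu(A,A')}{a^2}\sum_{B\sim A,A'}Q_B(A,A')^2\,\mathbf 1[\pi_{AB}(\sigma)=\pi_{A'B}(\sigma')],$$
where $Q_B(A,A')$ is the entry indexed by the edges $AB$ and $A'B$.

Label each left vertex independently by a uniform light item of that vertex, or arbitrarily if it has none. Sample $B,A,A'$ as in property 3, and let $\mathcal A$ be the event that the labels of $A$ and $A'$ have the same image at $B$. Then $\Pr[\mathcal A]\le\delta$, because we could label each $B$ by the image from a random neighbor.

Each light item is chosen with probability at least $1/(\ell a)$, and there are $k/h$ right vertices. By Hölder's inequality, these entries therefore contribute at most
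$$\begin{aligned}\gamma^2\ell^2k\;\mathbb E\big[\mu\cdot hQ_B(A,A')^2\mathbf 1_{A\ne A'}\cdot\mathbf 1_{\mathcal A}\big]
&\le\gamma^2\ell^2k\,(\mathbb E\mu^4)^{1/4}\Big(\sum_{x\ne y}Q_{xy}^4\Big)^{1/2}\delta^{1/4}\\&\le\gamma^2\ell^2k\,(2\delta)^{1/4}.\end{aligned}$$
This proves the bound on $C^\circ$.

Next, let $\mathcal V_0\subseteq\mathbb R^S$ be spanned by the indicators of the heavy slots, so that $\dim\mathcal V_0\le k/\ell$. Let $\mathcal V_1$ be the range of $M$ after its heavy rows and columns are set to zero. Its dimension $d$ is at most $(1-q)k$. Vectors in $\mathcal V_1$ are constant on each slot and vanish on heavy slots. Hence $\mathcal V_0\perp\mathcal V_1$, and their sum contains the range of $M$.

Within a slot, $C$ has diagonal $c$ and nonnegative entries. So $x^\top Cx\ge c\|x\|^2+x^\top C^\circ x$ for $x\in\mathcal V_1$. The projection $\Pi_1$ onto $\mathcal V_1$ therefore satisfies
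$$\operatorname{Tr}(\Pi_1C)\ge cd-\sqrt k\,\|C^\circ\|_F\ge cd-\zeta k .$$

Let $Z$ act as $0$ on $\mathcal V_0$, as $z_1=1/(1+m+c)$ on $\mathcal V_1$, and as $z_2=1/(1+c)$ on the orthogonal complement of both. The function $\psi(z)=(1-z)^2+cz^2$ is minimized at $z_2$. Using (2), $\operatorname{Tr}M=(1-q)mk$ and $\operatorname{Tr}C=ck$, we get
$$\begin{aligned}f(S)&\le\operatorname{Tr}(I-Z)^2+\operatorname{Tr}(Z^2C)+\operatorname{Tr}(Z^2M)\\
&\le d\psi(z_1)+(k-d)\psi(z_2)+z_1^2(1-q)mk+k/\ell+\zeta k\\
&\le k\big[(1-q)(\psi(z_1)+mz_1^2)+q\psi(z_2)+1/\ell+\zeta\big].\end{aligned}$$
Since $\psi(z_1)+mz_1^2=\phi(m+c)$ and $\psi(z_2)=\phi(c)$, this is (9). ∎

## 5 Proof of the Bound for Arbitrary Kernels

To remove the dependence on $\Lambda$, we shrink the long directions of the kernel. An optimal set may then need some extra items to keep its value. The next lemma controls the cost of returning to size $k$. It uses regularized determinantal sampling as in Dereziński et al. [2020], and a comparison of inclusion probabilities of the kind studied by Yu [2012].

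**Lemma 5.1.** *Let $G$ be PSD of order $k$, and let $1\le j\le k$. There are $y\in(0,1]$ and a set $S$ of size $j$ such that $yk+(1-y)\Phi(yG)=j$ and $\Phi(G_S)\ge\Phi(yG)$.*

*Proof.* If $j=k$, take $y=1$. Otherwise continuity gives a solution $y\in(0,1)$. Let $\lambda_l$ be the eigenvalues of $G$. Write $e_j$ for the elementary symmetric polynomials in the numbers $1+\lambda_l$, and $e_j^{(l)}$ when the $l$th number is omitted.

Sample $S$ of size $j$ with probability proportional to $\det(I+G_S)$. Differentiating $\sum_{|S|=j}\det(I+xG_S)$ at $x=1$ gives
$$\mathbb E\,\Phi(G_S)=\sum_l\pi_l\phi(\lambda_l),\qquad \pi_l=(1+\lambda_l)e_{j-1}^{(l)}/e_j .$$
Put $p_l=y(1+\lambda_l)/(1+y\lambda_l)$. Then $\sum_lp_l=j=\sum_l\pi_l$ and $\sum_lp_l\phi(\lambda_l)=\Phi(yG)$. Moreover,
$$\frac{\pi_l/(1-\pi_l)}{p_l/(1-p_l)}=\frac{1-y}{y}\cdot\frac{e_{j-1}^{(l)}}{e_j^{(l)}} .$$
By Newton's inequalities, $e_{j-1}/e_j$ is nonincreasing in each variable. So omitting a larger eigenvalue gives a ratio at least as large. Hence $\pi_l-p_l$ changes sign at most once, from negative to positive, as $\lambda_l$ increases. It follows that $\sum_l(\pi_l-p_l)\phi(\lambda_l)\ge0$. ∎

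**Theorem 5.** *For every rational PSD kernel, a deterministic algorithm finds a set $S$ of size $k$ with $f(S)\ge\frac45\mathrm{OPT}$ in time $2^{\mathrm{poly}(k)}|L|^{O(1)}$.*

*Proof.* If $\Lambda\le1$, use Theorem 2. Otherwise $\mathrm{OPT}\ge1/2$. Apply Lemma 3.1 with $R=10$. If $|J|=k$, then $f(J)\ge4k/5$, so assume $|J|<k$.

Write $X_A=\sum_{i\in A}v_iv_i^\top$. We will use the ridge regression identity
$$v^\top(I+X_A/\rho)^{-1}v=\min\Big\{\rho\|a\|^2+\|w\|^2:\ v=\sum_{i\in A}a_iv_i+w\Big\}. \tag{10}$$
Set $\eta=10^{-10}k^{-4}$ and $\rho=k(2k+2/\eta)/\eta$. Let $\tilde L$ be the Gram matrix of the vectors $(I+X_J/\rho)^{-1/2}v_i$, that is,
$$\tilde L=L-L_{[n],J}(\rho I+L_J)^{-1}L_{J,[n]}\preceq L .$$
By (10), its diagonal is at most $2k\rho+20$. Its vectors remain within squared distance 20 of the span of those indexed by $J$.

The algorithm applies Lemma 3.2 to $\tilde L$ for each $N$ with $k\le N\le\min(n,2k)$. It returns the best $k$-subset of any listed tuple. This takes the stated time, and we now analyze its value.

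*Augmenting an optimal set.* Let $T$ be optimal. Apply Lemma 3.1 with $R=1/\eta$ to the vectors $(I+X_T)^{-1/2}v_j$, $j\in J\setminus T$. This gives a set $J_0$ of size $r<k$. Put $E=T\cup J_0$ and $H=(I+L_E)^{-1}$.

By the Schur complement formula, $(H_{J_0})^{-1}-I$ is the Gram matrix of the $r$ selected vectors. Hence $\operatorname{Tr}H_{J_0}\le2k\eta$. By (10), every $j\in J$ satisfies $v_j^\top(I+X_E)^{-1}v_j\le2k+2/\eta$. It follows that $X_J/\rho\preceq\eta(I+X_E)$, and so
$$\tilde L_E\succeq L_E\big((1+\eta)I+\eta L_E\big)^{-1},\qquad \tilde H:=(I+\tilde L_E)^{-1}\preceq H+\eta I .$$
Thus $\operatorname{Tr}\tilde H_{J_0}\le3k\eta$. By Cauchy interlacing, the $k$ largest eigenvalues of $I-\tilde H$ sum to at least $\mathrm{OPT}-k\eta$. Let $\nu$ be the mean of the $k-r$ largest eigenvalues of $I-\tilde H_T$. A second use of interlacing gives
$$r+(k-r)\nu\ge\mathrm{OPT}-k\eta. \tag{11}$$

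*Decorrelating and discarding items.* Take $\tilde L_E=M+C$ and $E'$ from Lemma 3.2. Put $D=\operatorname{diag}C$ and $H'=(I+M+D)^{-1}$. Since $C\preceq2kD$, we have $H'\preceq2k\tilde H$, and therefore $\operatorname{Tr}H'_{J_0}\le6k^2\eta$.

Let $\hat M=M_T-M_{T,J_0}(I+M_{J_0})^{-1}M_{J_0,T}\succeq0$. The rows of $C$ indexed by $J_0$ vanish, so
$$\tilde H_T=(I+G)^{-1},\quad H'_T=(I+G')^{-1},\qquad\text{where } G=\hat M+C_T,\quad G'=\hat M+D_T .$$
Apply Lemma 5.1 to $G'$ with $j=k-r$, obtaining $y$ and $T'\subseteq T$. Let $S=T'\cup J_0$. Since $H'$ is PSD,
$$H'\preceq(1+\sqrt\eta)H'_T\oplus(1+1/\sqrt\eta)H'_{J_0}.$$
Invert this inequality, restrict it to $S$, and invert again. Taking traces yields
$$\Phi((M+D)_S)\ge r+\Phi(G'_{T'})-13k^2\sqrt\eta .$$
The corresponding subset $S'$ of $E'$ therefore satisfies
$$f(S')\ge\Phi(\tilde L_{S'})\ge r+\Phi(yG')-14k^2\sqrt\eta. \tag{12}$$

*Comparing the two bounds.* Put $s=r/k$, $\theta=1-s$, $w=\Phi(yG')/k$ and $g=\theta-w$. The equation for $y$ gives $g=y(1-w)>0$ and $s=(1-y)(1-w)$. Since $\phi(y\lambda)$ is a convex function of $\phi(\lambda)$, Theorem 1 and Jensen's inequality give
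$$w\ge\frac{\alpha\Phi(yG)}k\ge\frac{\alpha\theta y\nu}{1-(1-y)\nu},\qquad\text{so}\qquad \theta\nu\le\frac{w(sw+g)}{sw+\alpha\theta g}.$$

Let $\kappa=0.801$. Using $s+w+g=1$ and $\theta=w+g$, we expand
$$\begin{aligned}&\big((1-\kappa)s+w\big)(sw+\alpha\theta g)-\kappa w(sw+g)\\
&\quad=(1-\kappa)(s^2w+sw^2+\alpha sg^2)+(\alpha-\kappa)wg(w+g)+\big((1-\kappa)\alpha-\kappa\big)swg\\
&\quad\ge\Big[(1-\kappa)(2\sqrt\alpha+\alpha)+2\sqrt{(1-\kappa)(\alpha-\kappa)}-\kappa\Big]swg\ \ge\ 0 .\end{aligned}$$
The first inequality applies AM–GM to the terms in $sw^2$ and $sg^2$, and to those in $s^2w$ and $wg^2$. The second uses $\alpha>0.8836$. Consequently $s+w\ge\kappa(s+\theta\nu)$.

Together with (11), (12) and $\mathrm{OPT}\ge1/2$, this gives
$$f(S')\ge0.801\,\mathrm{OPT}-15k^2\sqrt\eta\ge\tfrac45\mathrm{OPT}.\qquad∎$$
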